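\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmt}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}
\title{Convergence and Oscillation of Replicator Dynamics in Wireless Access Markets with Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers of a wireless access market differ both in what they will pay for throughput and in the quality of their links to each provider. Together, these differences remove the potential function and the monotonicity on which the usual convergence proofs for imitation rest. This paper determines when convergence is nevertheless guaranteed. We study the replicator dynamics of a continuum of customers, each using at most one provider and having a smooth utility that decreases with its load. We call a provider \textit{single-index} if the utility curves of its customers are affine transforms of one another. If every provider is single-index, and each customer's sensitivities to congestion lie within a common factor of each other, then the loads converge to the unique equilibrium loads from every interior state, for any type distribution and any learning speeds. The condition is exact. Any two curves that are not affinely related, placed at one provider, can be combined with six suitably designed single-index providers so that the loads oscillate forever from an open set of initial states. In particular, fixed prices and isoelastic quality guarantee convergence when link rates are bounded above and away from zero. One provider whose price grows exponentially with its demand can destroy that guarantee.
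\end{abstract}

\section{Introduction and background}

\subsection{Dynamics of the aerial access market}

Galinina et al.~\cite{Gal16} study a crowd served by drone cells. Two licensed-band providers charge prices fixed by contract, while an unlicensed-band entrant raises its price whenever its demand grows. A customer with taste $\theta$ who receives throughput $T$ at price $p$ has utility $\theta s(T)-p$, where $s$ is a quality function. Customers learn about the alternatives from one another and change provider accordingly.

These customers differ in taste and, because of distance and blockage, in the spectral efficiency of each link. The analysis in~\cite{Gal16} averages over both differences, solves the resulting equations numerically, and observes that the market shares settle. Any prediction of long-run shares or profits depends on such settling. We ask when it is guaranteed if the differences are kept, and whether the answer depends on how the providers set their prices.

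\subsection{Game theory for heterogeneous customers}

Without averaging, provider selection is a nonatomic congestion game on parallel resources with player-specific payoffs, also called a large crowding game. Its equilibrium loads are known to be unique~\cite{Mil00}, \cite{Kon04}; see~\cite{DPS26} for recent static results on related games without a potential. The standard model of imitation is the replicator dynamics~\cite{TJ78}, \cite{Sch98}, which is widely used for network selection~\cite{NH09}. The general convergence results for it and for related dynamics concern potential games, monotone games, and games with an evolutionarily stable state~\cite{San01}, \cite{HS09}, \cite{HLMS22}. Zusai~\cite{Zus} extends the theory of potential games to a continuum of types.

If prices are fixed and spectral efficiencies are averaged, then dividing each utility by $\theta$ turns the access market into a potential game. With individual link rates, no rescaling of utilities gives a potential or monotone game in general, even when $s$ is linear (Appendix~\ref{app:pot}).

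The closest result beyond those classes is due to Cianfanelli and Como~\cite{CC}, who describe the stability of evolutionary dynamics in heterogeneous routing games as largely open. For finitely many populations on parallel links, and on series compositions of them, they prove that the logit dynamics with a fixed noise level converge to a logit equilibrium. Under those dynamics the loads obey a closed system of equations. Under imitation they do not, because the flow between two providers depends on which types currently use them. For atomic users who split traffic over parallel links with user-specific delays, Ghosh~\cite{Gho26} shows that best-response dynamics converge with two users or two links and can fail with three users and four links. We know of no earlier characterization of the crowding games in which the replicator dynamics are guaranteed to converge.

Our proofs build on several classical ideas. The replicator dynamics can be read as an increasingly sharp response to time-averaged payoffs~\cite{HSV09}. Price adjustment is stable under gross substitutes~\cite{ABH59}, and positive excess demand provides a Lyapunov function for it~\cite{McK60}. Finally, cycles whose duration grows geometrically can be analyzed through a linear return map~\cite{Sha64}, \cite{GH95}; see also~\cite{BP26}.

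\subsection{Contributions of this work}

We consider twice continuously differentiable utilities that have a negative derivative in the load of the chosen provider. A provider is \textit{single-index} if all its customers' utilities, as functions of its load, are positive affine transforms of one function. The slopes and intercepts may depend on both the customer and the provider.

\begin{enumerate}
\item \textbf{Global convergence.} Suppose that all providers are single-index and that each customer's sensitivities to congestion lie within a common factor of each other. Then the loads converge to equilibrium from every interior state, for any number of providers, type distribution, and learning speeds (Theorem~\ref{thm:conv}). Under uniform bounds on the types, the error is $O(\log t/t)$, which is optimal up to the logarithm.

\item \textbf{Necessity of the condition.} Take \textit{any} two utility curves that are not affinely related, and place them at one provider. There are six single-index competitors such that, for all learning speeds, an open set of initial states leads to permanent oscillation (Theorem~\ref{thm:osc}). The stability of the logit dynamics in~\cite{CC} therefore does not carry over to imitation.

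\item \textbf{Consequences for market design.} With individual link rates and fixed prices, exactly the isoelastic quality functions retain the guarantee. With heterogeneous tastes and a common link rate, a nondecreasing price rule retains it exactly when the price is affine in the delivered quality. The demand-responsive rule of~\cite{Gal16} fails this test (Section~\ref{sec:cons}).
\end{enumerate}

Two limits of scope should be kept in mind. We analyze the replicator dynamics, rather than the averaged equations of~\cite{Gal16} with their curiosity and dissatisfaction terms. Also, the competitors in Theorem~\ref{thm:osc} have congestion curves designed for the purpose, so that theorem does not say that the calibrated three-provider market of~\cite{Gal16} oscillates.

\section{System model}

This section describes the market, the preferences, and the learning rule.

\subsection{Providers and customers}

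Let $R$ be a set of $n$ providers. A provider may be a whole fleet or a single drone cell. The option of staying disconnected is denoted by $\varnothing$. Customer types $i$ form a finite measure space $(I,\mu)$, which may have atoms, and all data are measurable in $i$.

Type $i$ has a nonempty menu $A_i\subseteq R\cup\{\varnothing\}$, determined by its subscriptions and usable links. A \textit{state} $x$ assigns to each type a probability vector $x_i$ on $A_i$, extended by zero outside $A_i$. It is \textit{interior} if $x_{ir}>0$ for all $i$ and $r\in A_i$. The load of provider $r$ is
\begin{equation}
L_r=b_r+\int_I x_{ir}\,d\mu\ \in\ J_r:=[b_r,\,b_r+\mu(I)],
\end{equation}
where $b_r>0$ is its captive traffic. We use the maximum norm throughout, and write $y_S=\sum_{r\in S}y_r$ for a vector $y$ and a set $S$.

\subsection{Customer preferences}

A \textit{utility curve} is a $C^2$ function on $(0,\infty)$ with a negative derivative. Type $i$ obtains $U_{ir}(L_r)$ from provider $r\in A_i$, where $U_{ir}$ is a utility curve, and obtains $0$ from $\varnothing$. For $r,r'\in A_i$, let $\Delta_i^{rr'}(L)$ be the utility of $r$ minus that of $r'$ at loads $L$. A state is an \textit{equilibrium} if almost every type uses only its best options.

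The motivating example is the utility of~\cite{Gal16} before averaging:
\begin{equation}
U_{ir}(L_r)=\theta_i\, s\!\left(\frac{\eta_{ir}B_r}{L_r}\right)-p_r .
\label{eq:market}
\end{equation}
Here $\theta_i>0$ is the taste, $\eta_{ir}>0$ is the spectral efficiency of the link, and $B_r$ is the bandwidth. The price $p_r$ may depend on $L_r$.

\begin{asmt}\label{as:K}
There are a constant $K\ge1$ and numbers $\sigma_i>0$ such that $\sigma_i\le -U_{ir}'\le K\sigma_i$ on $J_r$, for every type $i$ and every provider $r\in A_i$.
\end{asmt}

We make this assumption throughout. It places no bound on the differences between customers, and it holds automatically when there are finitely many types.

\begin{defn}
Provider $r$ is \emph{single-index} if there is a $C^2$ function $c_r$ with $c_r'>0$ such that
\begin{equation}
U_{ir}=a_{ir}-w_{ir}c_r,\qquad a_{ir}\in\mathbb R,\quad w_{ir}>0,
\label{eq:index}
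\end{equation}
for every type $i$ with $r\in A_i$.
\end{defn}

Equivalently, all customers of the provider have the same attitude to risk in its load. They may still disagree about how much that load matters and about which provider is best.

\subsection{Learning rule}

\begin{asmt}
Type $i$ has a speed $\xi_i>0$ and follows the replicator dynamics
\begin{equation}
\dot x_{ir}=\xi_i\,x_{ir}\sum_{r'\in A_i}x_{ir'}\,\Delta_i^{rr'}(L).
\label{eq:rep}
\end{equation}
\end{asmt}

This is the mean dynamics of customers who consult a random peer of their own type and copy a better choice with probability proportional to the gain~\cite{Sch98}. For an interior initial state, it is equivalent to
\begin{equation}
\frac{x_{ir}(t)}{x_{ir'}(t)}=\frac{x_{ir}(0)}{x_{ir'}(0)}\exp\left(\xi_i\int_0^t\Delta_i^{rr'}(L(u))\,du\right).
\label{eq:odds}
\end{equation}
It therefore also describes customers who hear about the current loads and apply exponential weights to their own utilities.

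With finitely many types, \eqref{eq:rep} is a $C^1$ system on a compact set. With arbitrary types and single-index providers, \eqref{eq:odds} reduces it to $n$ equations for the integrals $\int_0^t c_r(L_r)\,du$, with a bounded continuous right-hand side. Trajectories thus exist for all $t\ge0$ in both cases, and our statements apply to every trajectory.

\section{Convergence in single-index markets}

\subsection{General remarks}

Suppose that every provider is single-index, and fix an interior trajectory. Define the \textit{reference load} $q_r(t)\in J_r$ by
\begin{equation}
c_r(q_r(t))=\frac1t\int_0^t c_r(L_r(u))\,du .
\label{eq:q}
\end{equation}
By \eqref{eq:index}, every customer's average past utility from $r$ equals its utility at this one load. Hence \eqref{eq:odds} becomes
\begin{equation}
\frac{x_{ir}(t)}{x_{ir'}(t)}=\frac{x_{ir}(0)}{x_{ir'}(0)}\exp\left(t\,\xi_i\,\Delta_i^{rr'}(q(t))\right).
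\label{eq:oddsq}
\end{equation}
Differentiating \eqref{eq:q} and using the mean value theorem gives
\begin{equation}
t\,\dot q_r=\alpha_r(t)\,(L_r-q_r),\qquad \alpha_r\ge\alpha_0>0,\qquad |\alpha_r-1|\le C\,|L_r-q_r| .
\label{eq:qdot}
\end{equation}
Here and below, $C$ denotes constants that do not depend on $t$.

The vector $q$ thus behaves like a vector of prices, and $L-q$ like an excess demand. However, the demand in \eqref{eq:oddsq} changes with $t$ and may become discontinuous in the limit. The direct bound on this effect is of order $1/t$, the same order as the restoring force in \eqref{eq:qdot}. We therefore use a Lyapunov function that counts a provider as overloaded only if its excess is well separated from that of the uncounted providers. The error then becomes exponentially small.

\subsection{Separating the overloaded providers}

The two lemmas of this subsection do not use the single-index property. Put $\tau_j=(4K)^{n-j}$ and $h_j=\tau_1+\dots+\tau_j$, with $h_0=0$. For $\varepsilon>0$ and $\delta\in\mathbb R^R$, define
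\begin{equation}
W_\varepsilon(\delta)=\max_{S\subseteq R}\left(\delta_S-\varepsilon h_{|S|}\right).
\end{equation}
Taking $S$ empty or a singleton shows that
\begin{equation}
W_\varepsilon(\delta)\ge0,\qquad \max_r\delta_r\le W_\varepsilon(\delta)+\varepsilon\tau_1 .
\label{eq:Wbound}
\end{equation}

\begin{lem}\label{lem:cut}
Let $L,q\in\prod_rJ_r$ satisfy $\|L-q-\delta\|\le\varepsilon/(8K)$, and let a nonempty set $S$ attain the maximum in $W_\varepsilon(\delta)$. Then $L_r-q_r\ge\varepsilon/2$ for all $r\in S$. Moreover, for every type $i$,
\begin{equation}
\Delta_i^{rr'}(L)\le\Delta_i^{rr'}(q)-\sigma_i\varepsilon/2\qquad(r\in A_i\cap S,\ r'\in A_i\setminus S).
\label{eq:cut}
\end{equation}
\end{lem}

\begin{proof}
Let $j=|S|$, so that $\tau_j\ge1$. Comparing $S$ with $S\setminus\{r\}$ gives $\delta_r\ge\varepsilon\tau_j$ for $r\in S$. Comparing it with $S\cup\{r'\}$ gives $\delta_{r'}\le\varepsilon\tau_j/(4K)$ for every provider $r'\notin S$. Therefore
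\[
L_r-q_r\ge\varepsilon\left(\tau_j-\tfrac18\right),\qquad
L_{r'}-q_{r'}\le\frac{\varepsilon}{K}\left(\frac{\tau_j}{4}+\frac18\right).
\]
In passing from $q$ to $L$, the utility of $r$ falls by at least $\sigma_i\varepsilon(\tau_j-1/8)$. The utility of $r'$ falls by at most $\sigma_i\varepsilon(\tau_j/4+1/8)$, which is also true for $r'=\varnothing$. The difference is at least $\sigma_i\varepsilon(3\tau_j-1)/4\ge\sigma_i\varepsilon/2$.
\end{proof}

Call an option \textit{$\varepsilon$-poor} for type $i$ at $L$ if its utility is more than $\sigma_i\varepsilon/8$ below the best in $A_i$. Call a state an \textit{$\varepsilon$-equilibrium} if it puts total mass at most $\varepsilon/4$ on options that are $\varepsilon$-poor at its own loads. The next lemma is a quantitative form of the known uniqueness of equilibrium loads.

\begin{lem}\label{lem:close}
The loads $L$ and $L'$ of two $\varepsilon$-equilibria $x$ and $x'$ satisfy $\|L-L'\|\le\varepsilon\tau_1$.
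\end{lem}

\begin{proof}
Suppose that $W_\varepsilon(L-L')>0$, with maximizer $S$, and apply Lemma~\ref{lem:cut} with $q=L'$. For each type, either all options in $A_i\cap S$ are $\varepsilon$-poor at $L$, or all options in $A_i\setminus S$ are $\varepsilon$-poor at $L'$. Otherwise some pair would satisfy $\Delta_i^{rr'}(L)\ge-\sigma_i\varepsilon/8$ and $\Delta_i^{rr'}(L')\le\sigma_i\varepsilon/8$, contrary to \eqref{eq:cut}.

Since $x_{iS}-x'_{iS}\le\min(x_{iS},1-x'_{iS})$, integration gives $L_S-L'_S\le\varepsilon/2<\varepsilon h_{|S|}$, a contradiction. Thus $W_\varepsilon(L-L')=0$. The claim follows from \eqref{eq:Wbound} and symmetry.
\end{proof}

\subsection{Actual and reference loads}

We next show that the excess demand vanishes. For $H\ge1$, consider the bounds
\begin{equation}
\xi_i\sigma_i\ge1/H,\qquad \min_{r\in A_i}x_{ir}(0)\ge1/H,\qquad \xi_i\max_{J_r}|U_{ir}|\le H\quad(r\in A_i\cap R).
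\label{eq:H}
\end{equation}
Each type satisfies them once $H$ is large enough.

\begin{lem}\label{lem:track}
If every provider is single-index, then $L(t)-q(t)\to0$ along every interior trajectory.
\end{lem}

\begin{proof}
Fix $\varepsilon>0$. Choose $H$ so that the set $G$ of types satisfying \eqref{eq:H} has $\mu(I\setminus G)\le\varepsilon/(8K)$. Put
\[
\delta_r(t)=b_r+\int_Gx_{ir}(t)\,d\mu-q_r(t),\qquad W(t)=W_\varepsilon(\delta(t)).
\]
Then $\|L-q-\delta\|\le\varepsilon/(8K)$. The function $W$ is a maximum of finitely many $C^1$ functions on $(0,\infty)$, so it is locally Lipschitz. Wherever it is differentiable, $\dot W=\dot\delta_S$ for every maximizer $S$.

Consider such a time with $W>0$, so that $S$ is nonempty. The flows within $S$ cancel in \eqref{eq:rep}, which leaves
\[
\dot x_{iS}=\sum_{r\in A_i\cap S}\ \sum_{r'\in A_i\setminus S}x_{ir}x_{ir'}\,\xi_i\Delta_i^{rr'}(L).
\]
Fix $i\in G$ and one term of this sum, and let $y=\xi_i\Delta_i^{rr'}(q)$. By \eqref{eq:oddsq}, we have $x_{ir}x_{ir'}\le x_{ir'}/x_{ir}\le He^{-ty}$. By Lemma~\ref{lem:cut}, we have $\xi_i\Delta_i^{rr'}(L)\le y-\varepsilon/(2H)$. The term is therefore at most
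\[
He^{-ty}\max\left(y-\frac{\varepsilon}{2H},\,0\right)\le\frac Ht\,e^{-\varepsilon t/(2H)} .
\]
Summing, integrating over $G$, and using \eqref{eq:qdot}, we obtain
\begin{equation}
t\,\dot\delta_S\le Ce^{-\varepsilon t/(2H)}-\sum_{r\in S}\alpha_r\,|L_r-q_r| ,
\label{eq:drift}
\end{equation}
with $C=n^2H\mu(I)$. The last sum is at least $\alpha_0\varepsilon/2$ by Lemma~\ref{lem:cut}. Hence $\dot W\le-\alpha_0\varepsilon/(4t)$ at almost every sufficiently large time at which $W>0$. Since $\int^\infty dt/t$ diverges, $W$ reaches zero and stays there.

The same argument applies to $-\delta$. Lemma~\ref{lem:cut}, with $L$ and $q$ interchanged, gives $q_r-L_r\ge\varepsilon/2$ on $S$ and $\Delta_i^{r'r}(L)\le\Delta_i^{r'r}(q)-\sigma_i\varepsilon/2$. This bounds the flow out of $S$, so \eqref{eq:drift} holds with $-\dot\delta_S$ on the left.

By \eqref{eq:Wbound}, $\|L-q\|\le\varepsilon(\tau_1+1)$ for all large $t$. As $\varepsilon$ was arbitrary, the lemma follows.
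\end{proof}

\subsection{Convergence to equilibrium}

\begin{thm}\label{thm:conv}
Suppose that Assumption~\ref{as:K} holds and that every provider is single-index. Then equilibria exist and all have the same loads $L^*$. For all speeds and every interior initial state, the replicator dynamics satisfy
\[
L(t)\to L^*,
\]
and $x_{ir}(t)\to0$ whenever $r$ is not a best option for $i$ at $L^*$. If one constant $H$ satisfies \eqref{eq:H} for all types, as it does when there are finitely many, then $\|L(t)-L^*\|=O(\log t/t)$.
\end{thm}

\begin{proof}
Fix $\varepsilon>0$. By Lemma~\ref{lem:track}, $\|L(t)-q(t)\|\le\varepsilon/(32K)$ for large $t$. An option $r$ that is $\varepsilon$-poor for $i$ at $L(t)$ then trails another option by at least $\sigma_i\varepsilon/16$ at $q(t)$. By \eqref{eq:oddsq},
\begin{equation}
x_{ir}(t)\le\frac{e^{-\xi_i\sigma_i\varepsilon t/16}}{\min_{r'\in A_i}x_{ir'}(0)} .
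\label{eq:poor}
\end{equation}
Since shares are at most one, dominated convergence shows that $x(t)$ is an $\varepsilon$-equilibrium for all large $t$. Lemma~\ref{lem:close} now shows that $L(t)$ is Cauchy as $t\to\infty$. Let $L^*$ be its limit.

We also have $q(t)\to L^*$, so \eqref{eq:oddsq} gives $x_{ir}(t)\to0$ for every option that is not best at $L^*$. Any weak limit point of $x(t)$ in $L^2(\mu)$ is thus a state with loads $L^*$ and no mass on such options. It is an equilibrium. Every equilibrium is an $\varepsilon$-equilibrium for all $\varepsilon$, so Lemma~\ref{lem:close} gives uniqueness of the loads. The rate is proved in Appendix~\ref{app:rate}.
\end{proof}

The rate cannot be improved beyond $1/t$ in general. Take one type of unit mass and unit speed, choosing between $\varnothing$ and a provider with $U(L)=b-L$. Its connected share $x=L-L^*$ satisfies $\dot x=-x^2(1-x)$, so $x\sim1/t$.

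\section{Oscillations caused by one provider}

\subsection{General remarks}

Customers whose curves are not affinely related assign different reference loads to the same history. We show that this disagreement, however slight, can sustain an oscillation.

\begin{thm}\label{thm:osc}
Let $U$ and $V$ be utility curves that are not affine transforms of each other. There is a market with providers $0,\dots,6$ and $18$ types that has the following properties.
\begin{enumerate}
\item Providers $1,\dots,6$ are single-index, and every utility curve at provider $0$ equals $U$ or $V$.
\item For every choice of speeds, there is a nonempty open set of interior initial states from which $L_0(t)$ does not converge under the replicator dynamics.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:close}, the equilibrium loads of this market are still unique.

The mechanism is as follows. Two types, $P$ and $Q$, use provider $0$, and $P$ tolerates a slightly higher load than $Q$. When a wave of other customers arrives, their different memories make $P$ leave first and $Q$ last. When the wave departs, $Q$ returns first and $P$ last. In both cases the last type to move is the one willing to push the load further, so slightly more mass moves than the wave contained. The other providers form a ring that returns the wave to provider $0$ after a delay, with a loss equal to this gain. The rest of the section makes this precise.

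\subsection{Choice of the loads and constants}

Write $-U$ and $-V$ as $F_P$ and $F_Q$. The increasing $C^2$ function $F_P\circ F_Q^{-1}$ is not affine. After exchanging the names if necessary, it is strictly convex on some interval. Take loads $\ell_-<\ell_+$ in the corresponding range, and rescale both functions affinely to $\hat F_P$ and $\hat F_Q$, equal to $0$ at $\ell_-$ and to $1$ at $\ell_+$. Then $\hat F_P<\hat F_Q$ on $(\ell_-,\ell_+)$.

Let $\ell$ solve $\hat F_P(\ell)+\hat F_Q(\ell)=1$. With $\kappa=\hat F_Q(\ell)/\hat F_P(\ell)$, we have
\begin{equation}
\frac{F_P(\ell_+)-F_P(\ell)}{F_P(\ell)-F_P(\ell_-)}
=\frac{F_Q(\ell)-F_Q(\ell_-)}{F_Q(\ell_+)-F_Q(\ell)}=\kappa>1 .
\label{eq:kappa}
\end{equation}
As $\ell_+\downarrow\ell_-$, the difference $\hat F_Q-\hat F_P$ tends to zero uniformly on $[\ell_-,\ell_+]$, so $\kappa\to1$. We fix the three loads so that $\kappa<4/3$ and $m:=\ell_+-\ell_-<\ell$.

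Next choose $g>0$ with
\begin{equation}
\frac{1+g}{\kappa}+2g<1,
\label{eq:g}
\end{equation}
and define $\Gamma$, $\beta$, and $\gamma$ by
\[
\Gamma=\frac{\kappa^2}{1+g},\qquad \beta=\Gamma^{1/5}=1+\frac{4\gamma}{5}.
\]
Since $1<\Gamma<16/9<(17/15)^5$, we have $0<\gamma<1/6$. It follows that
\begin{equation}
\kappa>\beta^{5/2}\ge\beta\left(1+\frac{6\gamma}{5}\right)>\frac{\beta}{1-\gamma}.
\label{eq:beta}
\end{equation}

\subsection{Construction of the market}

The market has two small positive parameters. The parameter $\varepsilon$ is fixed first, and $\omega$ afterwards. Put
\[
m_P=\ell-\ell_-,\qquad m_Q=\ell_+-\ell,\qquad m_k=m-4k\varepsilon\quad(1\le k\le6).
\]
We assume that $36\varepsilon<\min(m_P,m_Q,1)$. The captive loads are $b_0=\ell-m+12\varepsilon$ and $b_k=1$ for $k\ge1$. Each type has two options, listed in Table~\ref{tab:types}, where $c_k$ is the index of provider $k$.

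\begin{table}[ht]
\caption{The 18 customer types.}
\label{tab:types}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Type & Mass & First option & Its utility & Second option & Its utility\\
\hline
$P$ & $m_P$ & $0$ & $-F_P(L_0)$ & $1$ & $-F_P(\ell+24\varepsilon)-\omega c_1$\\
$Q$ & $m_Q$ & $0$ & $-F_Q(L_0)$ & $1$ & $-F_Q(\ell-24\varepsilon)-\omega c_1$\\
$k=1,\dots,5$ & $m_k$ & $k$ & $-c_k$ & $k+1$ & $-\omega c_{k+1}$\\
$6$ & $m_6$ & $6$ & $-c_6/\omega$ & $0$ & $-F_P(L_0)$\\
$k^{\pm}$, $k=2,\dots,6$ & $\varepsilon$ & $k$ & $\pm\gamma-c_k$ & $\varnothing$ & $0$\\
\hline
\end{tabular}
\end{table}

From now on, $x_i$ is the share of type $i$ on its second option. Put
\[
X_0=m_Px_P+m_Qx_Q-\frac m2,\qquad X_k=m_k\left(x_k-\frac12\right).
\]
Then $L_0=\ell+X_6-X_0$. For $k\ge1$, the load $L_k$ differs by a constant from
\begin{equation}
D_1=X_0-X_1,\qquad D_k=X_{k-1}-X_k-\varepsilon\,(x_{k^+}+x_{k^-}-1)\quad(2\le k\le6).
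\end{equation}
We specify $c_k$ as a smooth function of $D_k$ with a positive derivative. The function $c_1$ takes the values
\[
\begin{array}{c|cccccc}
D_1& -m+2\varepsilon & -m_Q+2\varepsilon & -2\varepsilon & 2\varepsilon & m_P-2\varepsilon & m-2\varepsilon\\ \hline
c_1& -1/\varepsilon & -2 & -1 & 1 & 2 & 1/\varepsilon
\end{array}
\]
and, for $k\ge2$, the function $c_k$ is odd with
\[
c_k(\varepsilon)=\gamma/2,\qquad c_k(2\varepsilon)=1,\qquad c_k(m_k+2\varepsilon)=5/4 .
\]
These data are strictly increasing, so such functions exist. We fix them independently of $\omega$. The first assertion of Theorem~\ref{thm:osc} can now be read from the table.

Define the \textit{score} of type $i$ as $z_i=\xi_i^{-1}\log\frac{x_i}{1-x_i}$, multiplied additionally by $\omega$ when $i=6$. Let $f_P=F_P-F_P(\ell+24\varepsilon)$ and $f_Q=F_Q-F_Q(\ell-24\varepsilon)$. The replicator dynamics become
\begin{equation}
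\begin{aligned}
\dot z_P&=f_P(L_0)+O(\omega), &\qquad \dot z_Q&=f_Q(L_0)+O(\omega),\\
\dot z_k&=c_k(D_k)+O(\omega), & \dot z_{k^\pm}&=c_k(D_k)\mp\gamma .
\end{aligned}
\label{eq:scores}
\end{equation}
For fixed $\varepsilon$, the error terms are uniform in the state and the speeds.

\subsection{Dynamics on long time scales}

When the scores are large, almost all of a type uses one option. Moreover, $z_{k^\pm}$ stays close to $z_k\mp\gamma t$. This leads to a \textit{limit system} in the eight variables $Z=(Z_P,Z_Q,Z_1,\dots,Z_6)$.

Let $\chi(y)$ be $\{0\}$, $[0,1]$, or $\{1\}$ according as $y<0$, $y=0$, or $y>0$. A solution of the limit system is a locally Lipschitz path whose derivative lies, almost everywhere, in the convex hull of the vectors
\[
\big(f_P(L_0),\,f_Q(L_0),\,c_1(D_1),\dots,c_6(D_6)\big)
\quad\text{with}\quad x_i\in\chi(Z_i),\ \ x_{k^\pm}\in\chi(Z_k\mp\gamma t).
\]
If $Z(t)$ is a solution, then so is $Z(\rho t)/\rho$ for every $\rho>0$.

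A type \textit{switches} when its score changes sign. We number the switches by $j$, with odd $j$ for upward and even $j$ for downward switches. Type $6$ switches at $t_j$. The first of $P,Q$ follows at $t_j'$ and the other at $t_j''=t_j'+g_j$. Type $1$ follows at $u_j$. We compute these times under the conditions
\begin{equation}
g_j>0,\qquad t_j'-u_{j-1}>2g_j,\qquad t_{j+1}>u_j,\qquad u_{j+1}>\frac{\beta}{1-\gamma}\,u_j ,
\label{eq:order}
\end{equation}
which will be verified in Lemma~\ref{lem:cycle}.

\subsubsection{Provider $0$}
The load $L_0$ takes the following values.
\[
\begin{array}{c|cccc|c}
 & (t_{j-1}'',t_j) & (t_j,t_j') & (t_j',t_j'') & (t_j'',t_{j+1}) & \text{order of switches}\\ \hline
j\text{ odd} & \ell+12\varepsilon & \ell+m-12\varepsilon & \ell_+-12\varepsilon & \ell-12\varepsilon & P,\text{ then }Q\\
j\text{ even} & \ell-12\varepsilon & \ell-m+12\varepsilon & \ell_-+12\varepsilon & \ell+12\varepsilon & Q,\text{ then }P
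\end{array}
\]
For odd $j$, the score $Z_P$ vanishes at $t''_{j-1}$ and $t_j'$, while $Z_Q$ vanishes at $t'_{j-1}$ and $t_j''$. Thus
\begin{align*}
0={}&f_P(\ell+12\varepsilon)(t_j-t_{j-1}'')+f_P(\ell+m-12\varepsilon)(t_j'-t_j),\\
0={}&f_Q(\ell_-+12\varepsilon)\,g_{j-1}+f_Q(\ell+12\varepsilon)(t_j-t_{j-1}'')\\
&+f_Q(\ell+m-12\varepsilon)(t_j'-t_j)+f_Q(\ell_+-12\varepsilon)\,g_j .
\end{align*}
For even $j$, the same equations hold with $P$ and $Q$ interchanged and with the two rows of loads interchanged. In both cases, \eqref{eq:kappa} gives
\begin{equation}
t_j'-t_j=O(\varepsilon)\,(t_j-t_{j-1}''),\qquad
g_j=(\kappa+O(\varepsilon))\,g_{j-1}+O(\varepsilon)\,(t_j-t_{j-1}'').
\label{eq:rule0}
\end{equation}
These are exact linear relations whose coefficients depend only on $\varepsilon$ and the parity of $j$. The first coefficient is positive, because $f_P(\ell+12\varepsilon)<0<f_Q(\ell-12\varepsilon)$.

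\subsubsection{Provider $1$}
After $u_{j-1}$, the quantity $|Z_1|$ grows at rate $1$ until $t_j'$. It then falls at rate $2$ until $t_j''$, when it is still positive by \eqref{eq:order}. Afterwards it falls at rate $1/\varepsilon$. Hence
\begin{equation}
u_j=t_j''+\varepsilon\,(t_j'-u_{j-1}-2g_j).
\label{eq:rule1}
\end{equation}
This provider merges the two moves of $P$ and $Q$ into a single move.

\subsubsection{Providers $2,\dots,6$}
Suppose that type $k-1$ switches upward at time $u$, and that $Z_k(u)=-\gamma u$. The score $Z_k$ immediately enters the region $|Z_k|<\gamma t$, where it rises at rate $5/4$. It reaches zero at time $\beta u$.

After that switch, its slope is $1$ below the line $Z_k=\gamma t$ and $\gamma/2$ above it. It therefore reaches this line at time $\beta u/(1-\gamma)$ and stays on it until type $k-1$ switches again. The last condition in \eqref{eq:order} ensures that it arrives in time. Downward switches are symmetric. Each of these five providers thus multiplies the switching time by $\beta$, and
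\begin{equation}
t_{j+2}=\Gamma u_j .
\label{eq:rule2}
\end{equation}
The small types $k^\pm$ are what confine $Z_k$ between the two lines. They make each delay independent of the previous switch, which will make the cycle attracting.

\medskip
Relations \eqref{eq:order}--\eqref{eq:rule1} imply the assumed order $t''_{j-1}<u_{j-1}<t_j<t_j'<t_j''<u_j$. Between its consecutive listed zeros, each score moves first away from zero and then towards it, so there are no other switches. At each switch, the slope of the switching score has the same strict sign for every value of that type's share in $[0,1]$. Consequently, as long as \eqref{eq:order} holds, the motion just described is a solution and is the only possible continuation.

\subsection{Stability of the cycle}

\begin{lem}\label{lem:cycle}
For all small $\varepsilon$, there are $v\in\mathbb R^8$ and $d>0$ with the following property. For every solution of the limit system on $[1,\infty)$ with $\|Z(1)-v\|\le d$, there is a time $T\ge2$ such that $\|Z(T)/T-v\|<d$ and $(Z_P,Z_Q,Z_6)$ takes both sign patterns $(+,-,+)$ and $(+,-,-)$ during $(1,T)$.
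\end{lem}

\begin{proof}
\textit{A self-similar solution.} For odd $j$, put $y_j=(t_j,t_{j+1},g_{j-1},t_{j-1}'')$. Since $u_{j-1}=t_{j+1}/\Gamma$, relations \eqref{eq:rule0}--\eqref{eq:rule2} give $y_{j+2}=M_\varepsilon y_j$ for a $4\times4$ matrix $M_\varepsilon$. As $\varepsilon\to0$, these relations become
\[
t_j'=t_j,\qquad g_j=\kappa g_{j-1},\qquad u_j=t_j''=t_j+g_j,\qquad t_{j+2}=\Gamma(t_j+g_j).
\]
The limiting matrix has eigenvalues $\kappa^2,\Gamma,\Gamma,0$, and $\Gamma<\kappa^2$. The eigenvector for $\kappa^2$ corresponds to
\[
t_j=t_j'=\kappa^j,\qquad g_j=g\kappa^j,\qquad u_j=t_j''=(1+g)\kappa^j .
\]
It satisfies all four strict inequalities in \eqref{eq:order}, by \eqref{eq:g} and \eqref{eq:beta}.

For small $\varepsilon$, the matrix $M_\varepsilon$ therefore has a simple real eigenvalue $\lambda>1$ that exceeds all the others in modulus. Its eigenvector satisfies \eqref{eq:order} for both parities. Fix such an $\varepsilon$. Multiplying the eigenvector by all integer powers of $\lambda$ gives vectors $y_j^*$, and hence a piecewise linear solution $Z^*$ on $(0,\infty)$ with $Z^*(\lambda t)=\lambda Z^*(t)$. Rescale it so that $t=1$ is neither a switch nor a breakpoint, and let $v=Z^*(1)$.

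\textit{The first rounds of a nearby solution.} Fix an odd $j_0$ with $t^*_{j_0-2}>1$. Let $\|Z(1)-v\|\le d$, with $d$ small. All coordinates of $v$ are nonzero, so $Z$ and $Z^*$ start with the same signs.

While the signs agree, $Z_P,Z_Q,Z_1$ have the same slopes in both solutions. Each of the other coordinates obeys the same scalar law in both solutions, with a slope that is nonincreasing in that coordinate. The distance between the solutions therefore does not grow between switches. Each switch crosses zero with a slope bounded away from zero, so a distance $O(d)$ shifts its time by $O(d)$ and adds $O(d)$ to the distance.

By induction over the finitely many switches up to $t^*_{j_0+1}$, the path $Z$ makes the same switches as $Z^*$, at times that differ by $O(d)$. Whenever $Z_k^*$ is following a line $\pm\gamma t$, the coordinate $Z_k$ joins that line within time $O(d)$, because the line attracts from both sides at a positive rate. This happens before the next switch of type $k-1$. Thus $y_{j_0}=y_{j_0}^*+O(d)$, and from then on $Z$ obeys \eqref{eq:rule0}--\eqref{eq:rule2} for as long as \eqref{eq:order} holds.

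\textit{Later rounds.} Since $\lambda$ is simple and dominant, there is $\vartheta\in(0,1)$ such that
\[
M_\varepsilon^N y_{j_0}=\lambda^N\left(\rho\,y_{j_0}^*+O(d\vartheta^N)\right),\qquad \rho=1+O(d),
\]
where $\rho$ does not depend on $N$. For small $d$, the conditions \eqref{eq:order} therefore hold forever.

Each score is determined by its last zero and the few switches since then, in a Lipschitz and scale-invariant way. Comparing $Z$ with the solution $\rho Z^*(t/\rho)$ at $T=\rho\lambda^N$ gives, for large $N$,
\[
\|Z(T)/T-v\|\le Cd\,\vartheta^N,
\]
with $C$ independent of $d$ and $N$. Choose $N$ so large that $C\vartheta^N<1$, $T\ge2$, and $T>t''_{j_0+1}$. The two sign patterns occur on $(t_j',t_j'')$ for $j=j_0$ and $j=j_0+1$.
\end{proof}

\subsection{Return to the replicator dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Fix $\varepsilon$, $v$, and $d$ as in Lemma~\ref{lem:cycle}. Write $z=(z_P,z_Q,z_1,\dots,z_6)$. The dynamics are autonomous, so we may call the initial time $t_{\mathrm{in}}>0$. Consider the initial states with
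\begin{equation}
\|z(t_{\mathrm{in}})/t_{\mathrm{in}}-v\|<d,\qquad
|z_{k^\pm}(t_{\mathrm{in}})-z_k(t_{\mathrm{in}})\pm\gamma t_{\mathrm{in}}|<1\quad(2\le k\le6).
\label{eq:open}
\end{equation}
The scores are coordinates on the interior of the state space, so this set is open and nonempty. By \eqref{eq:scores}, its trajectories satisfy
\begin{equation}
|z_{k^\pm}(t)-z_k(t)\pm\gamma t|\le1+C\omega t\qquad(t\ge t_{\mathrm{in}}).
\label{eq:small}
\end{equation}

We claim that the following holds if $\omega$ is small enough and $t_{\mathrm{in}}\min(1,\min_i\xi_i)$ is large enough, with both thresholds independent of the speeds. Whenever $\bar t\ge t_{\mathrm{in}}$ and $\|z(\bar t)/\bar t-v\|<d$, the same inequality holds again at some time at least $2\bar t$. In between, $L_0$ takes a value above $\ell+m_Q/2$ and a value below $\ell-m_P/2$.

If the claim fails, there is a sequence of counterexamples with $\omega\to0$, $\bar t\to\infty$, and $\bar t\min_i\xi_i\to\infty$. The paths $t\mapsto z(\bar t\,t)/\bar t$ are uniformly Lipschitz on $[1,\infty)$. Along a subsequence they converge locally uniformly to a path $Z$ with $\|Z(1)-v\|\le d$.

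Near any time at which $Z_i\ne0$, the share $x_i$ converges uniformly to the single element of $\chi(Z_i)$. By \eqref{eq:small}, the same holds for $x_{k^\pm}$ wherever $Z_k\mp\gamma t\ne0$. Near any given time, the right-hand sides in \eqref{eq:scores} are therefore eventually arbitrarily close to the set of velocities that the limit system allows at that time. Passing to the limit in difference quotients shows that $Z$ solves the limit system.

Apply Lemma~\ref{lem:cycle} to $Z$. Its conclusions are strict inequalities at three fixed times, so they also hold for late terms of the subsequence. At the two sign patterns, $L_0$ tends to $\ell_+-12\varepsilon>\ell+m_Q/2$ and to $\ell_-+12\varepsilon<\ell-m_P/2$. This contradicts the choice of the sequence and proves the claim.

Now fix a small $\omega$, which completes the definition of the market. Given the speeds, choose $t_{\mathrm{in}}$ large and apply the claim repeatedly. Every trajectory starting in \eqref{eq:open} satisfies
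\[
\limsup_{t\to\infty}L_0(t)-\liminf_{t\to\infty}L_0(t)\ge m/2>0 .\qedhere
\]
\end{proof}

\section{Consequences for quality functions and prices}\label{sec:cons}

\subsection{The exact condition}

Call a family of utility curves \textit{safe} if the following holds. In every market with finitely many types in which one provider's curves belong to the family and all other providers are single-index, the loads converge under \eqref{eq:rep} from every interior state. Theorems~\ref{thm:conv} and~\ref{thm:osc} together give a characterization.

\begin{cor}\label{cor:safe}
A family of utility curves is safe if and only if its members are positive affine transforms of one another. The same condition results if convergence is required only for equal speeds and almost every initial state.
\end{cor}

We apply this to \eqref{eq:market}, taking $s$ to be $C^2$ on $(0,\infty)$ with $s'>0$.

\subsection{Fixed prices and individual link rates}

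Call $s$ \textit{isoelastic} if it is a positive affine transform of $\log T$ or of $T^\nu/\nu$ with $\nu\ne0$. This class contains linear quality and all the $\alpha$-fair utilities~\cite{MW00}.

\begin{cor}
Suppose that the prices in \eqref{eq:market} are fixed. They may depend on the customer's contract.
\begin{enumerate}
\item Let $s$ be isoelastic, and let the spectral efficiencies of usable links be bounded above and away from zero. Then the loads converge to equilibrium from every interior state, for any joint distribution of tastes, link rates, menus, and speeds.
\item If $s$ is not isoelastic, there are two link rates whose curves at one provider form an unsafe family, even when the tastes are equal.
\end{enumerate}
\end{cor}

\begin{proof}
For $s(T)=T^\nu/\nu$, take $c_r(L)=-L^{-\nu}/\nu$ and $w_{ir}=\theta_i(\eta_{ir}B_r)^\nu$. For $s(T)=\log T$, take $c_r(L)=\log L$ and $w_{ir}=\theta_i$. In both cases Assumption~\ref{as:K} holds with $\sigma_i$ proportional to $\theta_i$, and Theorem~\ref{thm:conv} applies.

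Conversely, suppose that $s(\eta T)$ is an affine function of $s(T)$ for every $\eta>0$. Differentiating twice shows that $Ts''(T)/s'(T)$ is constant. Then $s'$ is a multiple of a power, so $s$ is isoelastic. Corollary~\ref{cor:safe} gives the second assertion.
\end{proof}

The fitted quality function of~\cite{Gal16} is $s(T)=aT/(T+b)+cT$. For positive $a,b,c$, it is not isoelastic. Its linear part alone would guarantee convergence, and its saturating part removes the guarantee once link rates differ.

\subsection{Demand-responsive prices}

Now suppose that all customers of a provider have the same link rate, which we absorb into the bandwidth $B$. Let its price be a nondecreasing $C^2$ function $p(L)$ of its load.

\begin{cor}
For any set of at least two tastes $\theta>0$, the family of curves $\theta s(B/L)-p(L)$ is safe if and only if
\[
p(L)=\bar p-\psi\,s(B/L)
\]
for constants $\bar p$ and $\psi\ge0$.
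\end{cor}

\begin{proof}
Such a price gives the curves $(\theta+\psi)s(B/L)-\bar p$, which are affinely related. Conversely, let $\theta\ne\theta'$, and suppose that $\theta's-p=w(\theta s-p)+\text{const}$, where $s$ stands for $s(B/L)$. Then $(\theta'-w\theta)s-(1-w)p$ is constant. Since $s$ is not constant, $w\ne1$. Hence $p$ is affine in $s$, and its monotonicity gives $\psi\ge0$. Now apply Corollary~\ref{cor:safe}.
\end{proof}

The entrant in~\cite{Gal16} follows $\dot p/p=c_{\mathrm{price}}\dot L$, so its price is a positive multiple of $e^{c_{\mathrm{price}}L}$. For $c_{\mathrm{price}}>0$, this is not affine in $s(B/L)$, either for the fitted quality function above or for an isoelastic one. Every such price curve can therefore produce permanent oscillation against suitable single-index competitors, however small $c_{\mathrm{price}}$ is. In that same market, freezing the entrant's price at any level makes every provider single-index and restores convergence from every interior state.

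\section{Summary and conclusions}

Under Assumption~\ref{as:K}, imitation brings an access market to equilibrium whenever the customers of each provider agree on how to summarize its past congestion. They need not agree on anything else, and no potential function is required. If two types disagree at even one provider, suitable competitors can turn that disagreement into an attracting cycle. This gives an exact test for quality functions and for price rules.

Our oscillating market uses seven providers, menus arranged in a ring, and purpose-built congestion curves. It remains open whether oscillation can occur when each customer chooses only between its own licensed provider and the entrant, as in~\cite{Gal16}. It is also open how far Theorem~\ref{thm:conv} extends to customers who imitate peers of other types or switch out of curiosity.

\appendices

\section{Rate of convergence}\label{app:rate}

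Assume that \eqref{eq:H} holds for all types. In the proof of Lemma~\ref{lem:track}, we can then take $G=I$ and $\delta=L-q$, and \eqref{eq:drift} holds for every $\varepsilon$ with the same $C$. Let $\varepsilon=\varepsilon(t)$ vary smoothly. Put $W=W_{\varepsilon(t)}(\pm\delta(t))$, with either sign, and $\alpha=\min_r\alpha_r$.

If $W>0$ with maximizer $S$, then $\sum_{r\in S}|\delta_r|=W+\varepsilon h_{|S|}$. At almost every such time, \eqref{eq:drift} gives
\begin{equation}
t\dot W\le-\alpha W+Ce^{-\varepsilon t/(2H)}-h_{|S|}\,(\alpha\varepsilon+t\dot\varepsilon).
\label{eq:rate}
\end{equation}
Here $h_{|S|}\ge1$, and $\alpha\to1$ by Lemma~\ref{lem:track} and \eqref{eq:qdot}.

First take $\varepsilon=t^{-1/2}$. For large $t$, we have $\alpha\ge3/4$ and $\alpha\varepsilon+t\dot\varepsilon\ge\varepsilon/4$, which dominates the exponential term. Thus $t\dot W\le-3W/4$ almost everywhere for large $t$. By \eqref{eq:Wbound}, $\|\delta\|=O(t^{-1/2})$, and so $\alpha=1+O(t^{-1/2})$.

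Next take $\varepsilon=4H\log t/t$. The exponential term in \eqref{eq:rate} equals $Ct^{-2}$, while
\[
\alpha\varepsilon+t\dot\varepsilon=\frac{4H}{t}-(1-\alpha)\varepsilon\ge\frac Ht
\]
for large $t$. Hence $t\dot W\le-\alpha W$. Since $\int^\infty|1-\alpha|\,dt/t$ is finite, $W=O(1/t)$. By \eqref{eq:Wbound}, $\|L-q\|=O(\log t/t)$.

Finally, take $\varepsilon=C'\log t/t$ with $C'\ge32H$ large enough that $\|L-q\|\le\varepsilon/(32K)$ for large $t$. By \eqref{eq:poor}, the mass on $\varepsilon$-poor options is $O(t^{-2})$, so $x(t)$ is an $\varepsilon$-equilibrium for large $t$. Lemma~\ref{lem:close}, applied to $x(t)$ and an equilibrium, gives $\|L(t)-L^*\|\le\tau_1C'\log t/t$.

\section{Absence of a potential and of monotonicity}\label{app:pot}

Consider two types of positive mass whose menus contain the same three providers. At an interior state, let $d_{ir}=-U_{ir}'(L_r)$. Multiply the utilities of the two types by weights $\lambda_1,\lambda_2>0$. If the weighted game has a potential, symmetry of its cross derivatives requires
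\[
\sum_r(\lambda_1d_{1r}-\lambda_2d_{2r})\,y_ry_r'=0
\]
for all zero-sum vectors $y,y'$ on these providers.

Monotonicity of the weighted game requires the same identity. To see this, perturb the mass of type $1$ in direction $y+\rho y'$ and that of type $2$ in direction $-\rho y'$. The resulting quadratic form is affine in $\rho\in\mathbb R$ and must keep one sign, so its coefficient of $\rho$ vanishes.

Taking $y=y'$ to be the difference of two unit vectors, for each of the three pairs, gives $\lambda_1d_{1r}=\lambda_2d_{2r}$ for all three providers. For \eqref{eq:market} with $s(T)=T$ and fixed prices, this forces $\eta_{1r}/\eta_{2r}$ to be independent of $r$. Theorem~\ref{thm:conv} needs no such relation between the link rates.

\end{document}
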